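# Exact minimax regret for the matrix logarithmic loss on the spectraplex and the matrix bicone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential prediction under logarithmic loss has a matrix version, in which the learner predicts a density matrix $W$, observes a density matrix $X$, and pays $-\operatorname{tr}(X\log W)$. Koolen, Kotłowski and Warmuth (NIPS 2011) conjectured that this game has exactly the minimax regret of classical prediction over $n$ letters, so that the eigenvectors are learned at no cost. We prove the conjecture for every dimension and every horizon, for real and for complex matrices, and give a polynomial-time minimax strategy. We also solve the corresponding game on the bicone $0\preceq X\preceq I$, whose minimax regret is exactly $n$ times that of binary prediction. The proofs rest on two Jensen inequalities for spectral functions, each under a convexity condition that is also necessary, and on new convexity properties of Shtarkov's sum.

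## 1 Introduction

Let $\mathbb H_n$ denote the space of $n\times n$ real symmetric matrices or that of complex Hermitian matrices. All statements hold in both cases. Let $\lambda(S)$ denote the vector of eigenvalues of $S\in\mathbb H_n$. We consider the *spectraplex* and the closed *matrix bicone*:
$$
\mathcal D_n=\{X\in\mathbb H_n: X\succeq0,\ \operatorname{tr}X=1\},\qquad 
\mathcal E_n=\{X\in\mathbb H_n: 0\preceq X\preceq I\}.
$$
Their elements are the density matrices and the effects of quantum information theory. Logarithms are natural, and $0^0=1$.

A domain $\mathcal K$ and a loss $\ell$ define a prediction game with known horizon $T$. In round $t$, the learner picks $W_t$ in the relative interior of $\mathcal K$. The adversary sees $W_t$ and picks $X_t\in\mathcal K$. The regret is
$$
\sum_{t=1}^T\ell(W_t,X_t)-\inf_W\sum_{t=1}^T\ell(W,X_t),
$$
and the *minimax regret* $\mathcal R_T(\mathcal K)$ is the smallest regret that the learner can guarantee. We write $S_t=X_1+\dots+X_t$.

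This paper computes $\mathcal R_T$ exactly for the logarithmic loss on both domains. We recall the classical game in §1.1, and describe the two matrix games in §1.2 and §1.3. Notations are collected in Appendix A.

### 1.1 Classical prediction: Shtarkov's sum

In the classical game, the learner predicts a distribution $w$ on $n$ letters and pays $-\log w_i$ when letter $i$ occurs.

**Definition 1 (Shtarkov potential).** For $\sigma\in[0,\infty)^n$ and an integer $N\ge0$, let
$$
Z_N(\sigma)=\sum_{k_1+\dots+k_n=N}\frac{N!}{k_1!\cdots k_n!}\prod_{i=1}^n(\sigma_i+k_i)^{\sigma_i+k_i},
\qquad C_{n,T}=T^{-T}Z_T(0,\dots,0).
$$
We call $\log Z_N$ the Shtarkov potential.

The potential is symmetric and continuous. It is convex, being a log-sum-exp of convex functions. Pascal's rule gives
$$
Z_{N+1}(\sigma)=\sum_{i=1}^n Z_N(\sigma+e_i). \tag{1}
$$
Shtarkov [12] proved that the classical minimax regret is $\log C_{n,T}$. For fixed $n$, we have [15]
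$$
\log C_{n,T}=\frac{n-1}{2}\log\frac{T}{2\pi}+\log\frac{\pi^{n/2}}{\Gamma(n/2)}+o(1).
$$

### 1.2 The spectraplex: the free matrix lunch conjecture

Koolen, Kotłowski and Warmuth [7] introduced the game on $\mathcal D_n$ with the *matrix logarithmic loss*
$$
\ell(W,X)=-\operatorname{tr}(X\log W).
$$
The letters are now the dyads $xx^*$ with $\|x\|=1$, and the comparator has order $n^2$ parameters. Nevertheless, they proved that the matrix versions of the Laplace, Krichevsky–Trofimov (KT) [8] and last-step minimax [13] predictors have the same worst-case regrets as the classical versions. Such a coincidence is called a *free matrix lunch*, after the open problem of Warmuth [14], which asks when it occurs.

These three predictors are not minimax. For example, the worst-case regret of KT exceeds $\log C_{n,T}$ by $\frac{n-1}{2}\log 2+o(1)$. On numerical evidence, Koolen et al. conjectured that the lunch is free for the minimax regret itself.

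**Conjecture ([7]).** For all $n$ and $T$, we have $\mathcal R_T(\mathcal D_n)=\log C_{n,T}$.

Two things make this case harder than that of KT. The Shtarkov potential is not a sum of functions of single eigenvalues, and it has no closed form. Moreover, the statement fails for other natural losses.

**Example 1 (No free lunch for the linear loss).** Take $n=T=2$ and the loss $-\operatorname{tr}(WX)$. In the classical game, playing uniformly and then following the leader guarantees regret $1/2$. In the matrix game, the adversary picks whichever of $e_1,e_2$ is worse for the learner, and then the worse of $(e_1\pm e_2)/\sqrt2$. The learner gains at most $1$, whereas $\lambda_{\max}(S_2)=1+1/\sqrt2$. The regret is thus at least $1/\sqrt2$.

The lunch is not free for the loss $-\log\operatorname{tr}(WX)$ either: its minimax regret has order $n^2\log T$ for large $T$ [11].

### 1.3 The matrix bicone

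The bicone was used by James [4] to parameterize covariance matrices. We use the hat embedding $\hat X=X\oplus(I-X)$ of Karwowski and Nielsen [6] to carry the logarithmic loss over to $\mathcal E_n$:
$$
\hat\ell(W,X)=\ell(\hat W,\hat X)=-\operatorname{tr}(X\log W)-\operatorname{tr}\big((I-X)\log(I-W)\big).
$$
For diagonal matrices, this is the sum of $n$ separate binary prediction games. In general, the outcomes include the projectors onto all subspaces, of any dimension.

The closest tool for such outcomes is the one-sided Jensen trace inequality of Gong, Li, Wang and Zhang [3]. They prove it for functions whose second derivative is the Laplace transform of a nonnegative function. We determine exactly which $C^2$ functions satisfy it.

### 1.4 Contributions and paper outline

Our contributions are the following:

- We prove the conjecture of Koolen, Kotłowski and Warmuth, with an explicit minimax strategy, in Theorem 3.
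- We prove that $\mathcal R_T(\mathcal E_n)=n\log C_{2,T}$ in Theorem 4.
- We characterize the potentials whose classical one-step bounds extend to all rank-one updates, in Theorem 1.
- We characterize the trace potentials whose classical one-step bounds extend to all updates in the bicone, in Theorem 2.

Section 2 proves the two matrix inequalities. Section 3 shows that the Shtarkov potential meets their hypotheses, and involves no matrices. Section 4 solves the two games, and Section 5 concludes.

## 2 Jensen inequalities for spectral functions

### 2.1 Preliminaries

We use three standard facts.

**Lemma 1 (Davis [2]).** If $\Phi$ is symmetric and convex on $[0,\infty)^n$, then $S\mapsto\Phi(\lambda(S))$ is convex on the positive semidefinite cone.

**Lemma 2 (Daleckii–Krein formula [1, §V.3]).** Let $f$ be a polynomial, let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $X,Y\in\mathbb H_n$. At $u=v=0$, the function $F(u,v)=\operatorname{tr}f(A+uX+vY)$ satisfies
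$$
\partial_uF=\operatorname{tr}\big(Xf'(A)\big),\qquad 
\partial_u\partial_vF=\sum_{i,j}X_{ij}Y_{ji}\int_0^1f''\big(\theta\lambda_i+(1-\theta)\lambda_j\big)\,d\theta .
$$

**Lemma 3 (Klein's inequality).** If $A\succeq0$ and $B\succ0$ have the same trace, then $\operatorname{tr}(A\log B)\le\operatorname{tr}(A\log A)$.

### 2.2 Rank-one updates

**Definition 2 (Product convexity).** Let $\Phi:[0,\infty)^n\to\mathbb R$ be symmetric and continuous, with $n\ge2$. Fix $\lambda_3,\dots,\lambda_n$ and the sum $s=\lambda_1+\lambda_2$. Then $\Phi(\lambda)$ is a function of the product $\lambda_1\lambda_2\in[0,s^2/4]$. We call $\Phi$ *(strictly) product-convex at level $s$* if this function is (strictly) convex for every choice of $\lambda_3,\dots,\lambda_n$.

**Theorem 1 (Rank-one Jensen inequality).** Let $\eta>0$, and let $\Phi$ be product-convex at every level $s\ge\eta$. Let $S=\sum_i\sigma_iv_iv_i^*\succeq0$, with $(v_i)$ orthonormal. Then every unit vector $x$ satisfies
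$$
\Phi\big(\lambda(S+\eta xx^*)\big)\le\sum_{i=1}^n|v_i^*x|^2\,\Phi(\sigma+\eta e_i). \tag{2}
$$
If the product convexity is strict, equality holds exactly when $x$ is an eigenvector of $S$.

Conversely, a symmetric continuous $\Phi$ that satisfies (2) for all $\eta,S,x$ is product-convex at every level.

The proof works with characteristic polynomials, which are affine under rank-one updates. This classical fact also underlies the method of interlacing families [10]. The entropy was studied as a function of the coefficients of the characteristic polynomial in [5].

**Proof:** Since $\Phi$ is symmetric, the right side of (2) does not depend on the basis chosen in each eigenspace. Choose the basis so that each eigenspace has at most one $v_i$ with $v_i^*x\neq0$. The numbers $\sigma_i$ with $v_i^*x\ne0$ are then distinct.

Let $\Delta$ be the simplex of probability vectors supported on these indices. For $w\in\Delta$, let $A_w=\operatorname{diag}(\sigma)+\eta\sqrt w\sqrt w^{\top}$, with the square root taken entrywise. For $w_i=|v_i^*x|^2$, this matrix has the spectrum of $S+\eta xx^*$. The function
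$$
D(w)=\Phi(\lambda(A_w))-\sum_iw_i\Phi(\sigma+\eta e_i)
$$
is continuous on $\Delta$ and vanishes at the vertices. It suffices to show that it attains its maximum at a vertex.

Among the maximizers of $D$, take one, $w$, of largest Euclidean norm. Suppose that its support $E$ has $r\ge2$ elements. Outside $E$, the matrix $A_w$ is diagonal. Its block on $E$ has characteristic polynomial
$$
\chi_w(z)=\prod_{j\in E}(z-\sigma_j)-\eta\sum_{i\in E}w_i\prod_{j\in E\setminus\{i\}}(z-\sigma_j).
$$
Let $\lambda_1\ge\dots\ge\lambda_r\ge0$ be the roots. We have $\lambda_1\ge\sqrt w^{\top}A_w\sqrt w\ge\eta$. By Lagrange interpolation, there is a real vector $d\ne0$ supported on $E$ such that
$$
\prod_{k=3}^r(z-\lambda_k)=-\eta\sum_{i\in E}d_i\prod_{j\in E\setminus\{i\}}(z-\sigma_j).
$$
Comparing the coefficients of $z^{r-1}$ gives $\sum_id_i=0$. Hence $w+\tau d\in\Delta$ for small $|\tau|$, and
$$
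\chi_{w+\tau d}(z)=\big((z-\lambda_1)(z-\lambda_2)+\tau\big)\prod_{k=3}^r(z-\lambda_k).
$$
Along this segment only two eigenvalues move. Their sum stays at $\lambda_1+\lambda_2\ge\eta$, and their product is $\lambda_1\lambda_2+\tau$. Therefore $\tau\mapsto D(w+\tau d)$ is convex. It has a maximum at the interior point $\tau=0$, so it is constant. One of the maximizers $w\pm\tau d$ then has larger norm than $w$, a contradiction. This proves (2).

Under strict convexity, the same segment shows that only vertices can be maximizers. Equality in (2) therefore holds exactly when $w$ is a vertex, that is, when $x$ is an eigenvector.

For the converse, fix $0\le r_1<r_2\le s$. Take $\sigma_1=(s+r_1)/2$, $\sigma_2=(s-r_2)/2$, $\eta=(r_2-r_1)/2$, and $x$ in the span of $v_1,v_2$. The first two entries of $\sigma+\eta e_1$ and of $\sigma+\eta e_2$ have sum $s$, and differences $r_2$ and $r_1$ respectively. The determinant of the $2\times2$ block is affine in $w$. So (2) is the convexity inequality between these two arbitrary values of the product. $\square$

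### 2.3 Updates in the bicone

**Theorem 2 (Jensen trace inequality on the bicone).** Let $f$ be continuous on $[\alpha,\beta]$ and $C^2$ on $(\alpha,\beta)$. The following are equivalent:

1. The function $f''$ is nonnegative and convex.
2. For all $n$, all $\eta>0$, all $S\in\mathbb H_n$ with spectrum in $[\alpha,\beta-\eta]$, and all $X\in\mathcal E_n$,
$$
\operatorname{tr}f(S+\eta X)\le\operatorname{tr}\big(Xf(S+\eta I)\big)+\operatorname{tr}\big((I-X)f(S)\big). \tag{3}
$$

**Proof:** Assume statement 1. The second and fourth finite differences of $f$ are nonnegative. Hence the Bernstein polynomials of $f$ have nonnegative second and fourth derivatives on $[\alpha,\beta]$. They converge uniformly to $f$, so we may assume that $f$ is a polynomial.

We give separate step sizes to the two blocks of $\hat X$:
$$
F(u,v)=\operatorname{tr}f\big(S+uX+v(I-X)\big),\qquad 0\le u,v\le\eta .
$$
Work in an eigenbasis of $S+uX+v(I-X)$, whose eigenvalues $\lambda_i$ lie in $[\alpha,\beta]$. As in the mean value trace inequality of [9], convexity of $f''$ bounds the integral in Lemma 2 by $\frac12(f''(\lambda_i)+f''(\lambda_j))$. Thus
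$$
\partial_u\partial_vF\ \ge\ \sum_iX_{ii}f''(\lambda_i)-\sum_{i,j}|X_{ij}|^2\,\frac{f''(\lambda_i)+f''(\lambda_j)}2
=\sum_i(X-X^2)_{ii}\,f''(\lambda_i)\ \ge\ 0 .
$$
It follows that $\partial_uF(u,0)\le(\partial_uF)(u,u)=\operatorname{tr}(Xf'(S+uI))$. Integrating over $u\in[0,\eta]$ gives (3).

Assume statement 2. The case $n=1$ says that $f$ is convex. For $n=2$, take $S=\operatorname{diag}(x,y)$ with $\alpha<x<y<\beta$, and let all entries of $X$ equal $1/2$. The two sides of (3) agree to first order as $\eta\to0$. Comparing the second-order terms gives
$$
\frac1{y-x}\int_x^yf''\le\frac{f''(x)+f''(y)}2 .
$$
A continuous function that is not convex lies strictly above its chord in the interior of some interval, which this inequality forbids. So $f''$ is convex. $\square$

**Remark 1.** After an affine change of variables, (3) is the inequality of [3]. Their Laplace transform condition implies statement 1. Statement 1 also covers, for instance, every even power $f(x)=x^{2k}$.

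## 3 Convexity of the Shtarkov potential

We study the two-letter potential along a line $a+b=s$. For $s>0$ and $|\rho|\le s/2$, we write throughout this section
$$
a=\frac s2+\rho,\qquad b=\frac s2-\rho,\qquad \varphi(\rho)=\varphi_{N,s}(\rho)=\log Z_N(a,b).
$$
We use twice the logarithmic mean inequality
$$
\log\frac yx\le\frac{y-x}{\sqrt{xy}},\qquad 0<x\le y. \tag{4}
$$

**Lemma 4 (Second derivative).** For $a,b>0$, we have $0\le\varphi''(\rho)\le\frac1a+\frac1b$.

**Proof:** The lower bound is convexity. We prove the upper bound by induction on $N$, for all $s$ at once. It is an equality for $N=0$.

Let $\tilde\varphi=\varphi_{N,s+1}$. By (1), we have $e^{\varphi_{N+1,s}(\rho)}=e^{\tilde\varphi(\rho+1/2)}+e^{\tilde\varphi(\rho-1/2)}$. Let $\theta$ be the share of the first term in this sum, and let $\delta=\tilde\varphi'(\rho+\frac12)-\tilde\varphi'(\rho-\frac12)$. Differentiating twice and using the induction hypothesis gives
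$$
\varphi_{N+1,s}''(\rho)\le\theta\Big(\frac1{a+1}+\frac1b\Big)+(1-\theta)\Big(\frac1a+\frac1{b+1}\Big)+\theta(1-\theta)\delta^2 .
$$
Integrating the induction hypothesis gives $0\le\delta\le L_a+L_b$, where $L_x=\log\frac{x+1}x$. By Cauchy–Schwarz and (4),
$$
\theta(1-\theta)\delta^2\le\theta L_a^2+(1-\theta)L_b^2
\le\theta\Big(\frac1a-\frac1{a+1}\Big)+(1-\theta)\Big(\frac1b-\frac1{b+1}\Big).
$$
Substituting this bound completes the induction. $\square$

### 3.1 Splitting off the Krichevsky–Trofimov potential

We factor $Z_N$ into the KT term $\Gamma(a+\frac12)\Gamma(b+\frac12)$ and a correction that varies by a factor of at most $\sqrt2$.

**Definition 3 (Stirling ratio).** For $x\ge0$, let
$$
m(x)=\frac{\sqrt{2\pi}\,x^xe^{-x}}{\Gamma(x+\frac12)},\qquad \mu(x)=\log m(x),\qquad \varepsilon(x)=1-\frac1{m(x)} .
$$
For $x>0$, let $h(x)=\dfrac1{4x(x+\frac12)^2}$.

**Lemma 5 (Properties of the Stirling ratio).**

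1. The function $\mu$ is convex, and $m$ decreases from $m(0)=\sqrt2$ to $1$. Moreover, $m(x)=\int e^{-xz}\,\nu(dz)$ for a finite positive measure $\nu$ on $[0,\infty)$.
2. We have $\mu''(x)\le h(x)$ for $x>0$, and $\mu'(x)^2\le h(x)/6$ for $x\ge1/5$.
3. We have $\varepsilon(x)\le0.039$ for $x\ge1$, and $\varepsilon(x)\le0.293-0.825\,x$ for $0\le x\le1/5$.
4. For each $x>0$, there is a random variable $Y_x$ with $\mathbb E\,e^{\tau Y_x}=(x+\tau)^{x+\tau}/x^x$ for all $\tau>-x$.

**Proof:** Put $y=x+\frac12$.

*Part 1.* We have
$$
\mu''(x)=\frac1x-\sum_{j\ge0}\frac1{(y+j)^2}=\int_0^\infty e^{-xz}\Big(1-\frac{z/2}{\sinh(z/2)}\Big)dz .
$$
Stirling's formula gives $\mu(\infty)=0$. We obtain a form of Binet's formula:
$$
\mu(x)=\int_0^\infty e^{-xz}q(z)\,dz,\qquad q(z)=\frac1{z^2}\Big(1-\frac{z/2}{\sinh(z/2)}\Big).
$$
The function $q$ is nonnegative and integrable. The claims follow, with $\nu=\delta_0+\sum_{j\ge1}q^{*j}/j!$, where $q^{*j}$ is the $j$-fold convolution.

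*Part 2.* The trapezoid rule gives $\sum_{j\ge0}(y+j)^{-2}\ge\frac1y+\frac1{2y^2}$. Hence $\mu''(x)\le\frac1x-\frac1y-\frac1{2y^2}=h(x)$. Integrating from $x$ to $\infty$ and using (4),
$$
0\le-\mu'(x)\le\log\frac yx-\frac1{2y}\le\frac1{2\sqrt{xy}}-\frac1{2y}=(\sqrt y-\sqrt x)\sqrt{h(x)} .
$$
For $x\ge1/5$, we have $(\sqrt y-\sqrt x)^2\le(\sqrt{0.7}-\sqrt{0.2})^2<1/6$.

*Part 3.* Cauchy–Schwarz in Binet's formula gives $\mu'^2\le\mu\mu''\le\mu''$. Hence $\varepsilon''=(\mu''-\mu'^2)/m\ge0$. So $\varepsilon$ is convex and decreasing. Both bounds now follow from $\varepsilon(0)<0.293$, $\varepsilon(1/5)<0.128$ and $\varepsilon(1)<0.039$; see Appendix B.

*Part 4.* Write $x^x=e^x\,\Gamma(x+\frac12)\,m(x)/\sqrt{2\pi}$. Each of the three factors has the form $\int e^{xz}\,d\Pi(z)$ for a positive measure $\Pi$ on $\mathbb R$. By convolution, so does their product. For that measure $\Pi$, let $Y_x$ have the law $x^{-x}e^{xz}\,d\Pi(z)$. $\square$

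**Definition 4 (Correction factor).** Let $x^{(k)}=x(x+1)\cdots(x+k-1)$. For $0\le k\le N$, consider the beta-binomial probabilities
$$
\pi_k=\binom Nk\frac{(a+\frac12)^{(k)}\,(b+\frac12)^{(N-k)}}{(s+1)^{(N)}},
$$
which sum to $1$. We define
$$
g(\rho)=g_{N,s}(\rho)=\sum_{k=0}^N\pi_k\,m(a+k)\,m(b+N-k),\qquad 
\omega_k=\frac{\pi_k\,m(a+k)\,m(b+N-k)}{g(\rho)} .
$$

Substituting $x^x=e^x\Gamma(x+\frac12)m(x)/\sqrt{2\pi}$ in each term of $Z_N$ gives
$$
Z_N(a,b)=\frac{e^{s+N}(s+1)^{(N)}}{2\pi}\;\Gamma(a+\tfrac12)\,\Gamma(b+\tfrac12)\;g(\rho). \tag{5}
$$
In particular, $\omega_k$ is the share of the term $\binom Nk(a+k)^{a+k}(b+N-k)^{b+N-k}$ in $Z_N(a,b)$.

**Lemma 6 (Properties of the correction factor).**

1. On $|\rho|\le s/2$, we have $g(\rho)=\sum_{j\text{ even}}c_j\rho^j$ with all $c_j\ge0$.
2. We have
$$
1-\frac{g(0)}{g(\rho)}\le\sum_k\omega_k\,\varepsilon\big(\min(a+k,\,b+N-k)\big).
$$
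In particular, $g(\rho)\le\sqrt2\,g(0)$.
3. For $0\le\rho<s/2$, we have $(\log g)''(\rho)\le h(a)+h(b)$ and $0\le(\log g)'(\rho)\le-\mu'(b)$.

**Proof:** *Part 1.* For $N=0$, Lemma 5(1) and symmetry give
$$
g_{0,s}(\rho)=\iint e^{-s(z+z')/2}\cosh\big(\rho(z-z')\big)\,\nu(dz)\,\nu(dz'),
$$
which has the stated form. Let $\tilde g=g_{N,s+1}$. Then (1) and (5) give
$$
g_{N+1,s}(\rho)=\frac{\tilde g(\rho+\frac12)+\tilde g(\rho-\frac12)}2+\frac{\rho}{s+1}\Big(\tilde g(\rho+\tfrac12)-\tilde g(\rho-\tfrac12)\Big).
$$
By the binomial theorem, this operation maps every even monomial to an even polynomial with nonnegative coefficients. The claim follows by induction. Nonnegativity justifies rearranging the series.

*Part 2.* Let $\bar x=(s+N)/2$, the midpoint of $a+k$ and $b+N-k$. Convexity of $\mu$ gives $g(0)\ge m(\bar x)^2\ge m(\bar x)$. The larger of $a+k$ and $b+N-k$ is at least $\bar x$. Therefore
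$$
\sum_k\frac{\omega_k}{m(\min(a+k,\,b+N-k))}\le\sum_k\frac{\pi_k\,m(\bar x)}{g(\rho)}\le\frac{g(0)}{g(\rho)} .
$$
Subtracting from $1$ gives the first claim, and $m\le\sqrt2$ gives the second.

*Part 3.* By (5) and Lemma 4, we have $(\log g)''\le\mu''(a)+\mu''(b)$, which is at most $h(a)+h(b)$. Integrating from $0$ to $\rho$ gives $(\log g)'\le\mu'(a)-\mu'(b)\le-\mu'(b)$. Nonnegativity follows from part 1. $\square$

### 3.2 Product convexity

**Proposition 1 (Product convexity of the Shtarkov potential).** For all $n\ge2$ and $N\ge0$, the function $\log Z_N$ is strictly product-convex at every level $s\ge1$.

**Proof:** For $n\ge3$, we have
$$
Z_N(\lambda)=\sum_{L=0}^N\binom NLZ_L(\lambda_1,\lambda_2)\,Z_{N-L}(\lambda_3,\dots,\lambda_n).
$$
By Hölder's inequality, a positive combination of strictly log-convex functions is strictly log-convex. It thus suffices to treat $n=2$.

Put $v=(2\rho/s)^2$, so that $ab=\frac{s^2}4(1-v)$. By continuity, it is enough to show that $\varphi$ has a positive second derivative in $v$ on $[0,1)$.

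The product formula for the Gamma function gives
$$
\log\big(\Gamma(a+\tfrac12)\Gamma(b+\tfrac12)\big)=\text{const}-\sum_{k\ge0}\log\Big(1-\frac{s^2\,v}{(s+2k+1)^2}\Big).
$$
Its second derivative in $v$ is strictly larger than $\gamma=\big(\frac s{s+1}\big)^4$.

By Lemma 6(1) and (2), we can write
$$
P(v):=\frac{g(\rho)}{g(0)}=1+\beta_1v+B(v),\qquad B(v)=\sum_{j\ge2}\beta_jv^j\le\sqrt2-1,
$$
with all $\beta_j\ge0$. By Lemma 6(3),
$$
\beta_1=\frac{s^2}8(\log g)''(0)\le\frac{s^2}4\,h(s/2)=\frac s{2(s+1)^2},
\qquad\text{so}\qquad\frac{\beta_1^2}\gamma\le\frac1{4s^2}\le\frac14 .
$$
Cauchy–Schwarz now gives
$$
P'^2\le\Big(\gamma+\sum_{j\ge2}j(j-1)\beta_jv^{j-2}\Big)\Big(\frac{\beta_1^2}\gamma+\sum_{j\ge2}\frac j{j-1}\beta_jv^j\Big)
\le(\gamma+P'')\Big(\frac14+2B\Big).
$$
Since $\frac14+B<1$, we have $\frac14+2B\le P$. Hence $(\log P)''\ge-\gamma/P\ge-\gamma$. By (5), the second derivative of $\varphi$ in $v$ is positive. $\square$

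### 3.3 The fourth derivative

The next proposition is needed only for the bicone.

**Proposition 2 (Convexity of the second derivative).** For all $N\ge0$ and $s\ge2$, we have $\varphi''''(\rho)\ge0$ on $|\rho|<s/2$.

**Proof:** By symmetry, assume $\rho\ge0$, so that $a\ge1$ and $a\geq b$. Put
$$
M_i=\frac{g^{(i)}(\rho)}{g(\rho)}\ge0,\qquad p=1-\frac{g(0)}{g(\rho)}\le1-\frac1{\sqrt2}.
$$
Differentiating the logarithm of (5) four times gives
$$
\varphi''''=Q+M_4-4M_1M_3-3M_2^2+12M_1^2M_2-6M_1^4, \tag{6}
$$
where the Gamma factors contribute
$$
Q=6\sum_{j\ge0}\Big((a+\tfrac12+j)^{-4}+(b+\tfrac12+j)^{-4}\Big).
$$

Write $(j)_i=j(j-1)\cdots(j-i+1)$. We have $j^2\le2(j)_2$ for $j\ge2$, and $(j)_3^2\le2(j)_2(j)_4$ for every even $j$. Cauchy–Schwarz in the series of Lemma 6(1) therefore gives
$$
M_1^2\le2pM_2\le M_2,\qquad M_3^2\le2M_2M_4. \tag{7}
$$
Among the terms of $Z_N(a,b)$, only the one with $k=N$ is singular at $b=0$. We distinguish three cases, according to $b$ and to the share $\omega_N$ of that term.

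*Case 1: $b\ge1/5$.* Let $H=h(a)+h(b)$ and $\kappa=(\log g)''=M_2-M_1^2$. By (7), Lemma 6(3) and Lemma 5(2), we have $0\le\kappa\le H$ and $M_1^2\le H/6$. By (7) and the AM–GM inequality, $4M_1M_3\le M_4+8M_1^2M_2$. Substituting in (6),
$$
\varphi''''\ge Q-\big(3\kappa^2+2\kappa M_1^2+5M_1^4\big)\ge Q-\Big(3+\frac13+\frac5{36}\Big)H^2\ge Q-\frac72H^2 .
$$
By Cauchy–Schwarz,
$$
H^2\le\frac1{16}\Big(\frac1{a^2}+\frac1{b^2}\Big)\Big((a+\tfrac12)^{-4}+(b+\tfrac12)^{-4}\Big)\le\frac{26}{96}\,Q .
$$
Hence $\varphi''''\ge\frac5{96}Q>0$.

*Case 2: $b<1/5$ and $\omega_N\ge9b/4$.* Draw $k$ with probability $\omega_k$. Then let $\xi=Y_{a+k}-Y'_{b+N-k}$, with independent variables from Lemma 5(4). We have $\log\mathbb E\,e^{\tau\xi}=\varphi(\rho+\tau)-\varphi(\rho)$ for small $|\tau|$, so
$$
\varphi''''=\mathbb E(\xi-\mathbb E\xi)^4-3(\varphi'')^2 .
$$
The second, third and fourth cumulants of $Y_b$ are $1/b$, $-1/b^2$ and $2/b^3$. Thus, for every real $c$,
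$$
\mathbb E(Y_b-\mathbb EY_b+c)^4=\frac2{b^3}+\frac3{b^2}-\frac{4c}{b^2}+\frac{6c^2}b+c^4\ge\frac{4+9b}{3b^3},
$$
because $6c^2/b-4c/b^2\ge-2/(3b^3)$. Keep only the event $k=N$, and condition on $Y_{a+N}$. This gives
$$
\mathbb E(\xi-\mathbb E\xi)^4\ge\omega_N\,\frac{4+9b}{3b^3}\ge\frac3{b^2}\cdot\frac{4+9b}4 .
$$
On the other hand, Lemma 4 and $s\ge2$ give
$$
3(\varphi'')^2\le\frac3{b^2(1-b/s)^2}\le\frac3{b^2(1-b)} .
$$
Since $(4+9b)(1-b)\ge4$ for $b<1/5$, we get $\varphi''''\ge0$.

*Case 3: $b<1/5$ and $\omega_N<9b/4$.* For $k<N$, both $a+k$ and $b+N-k$ are at least $1$. By Lemma 6(2) and Lemma 5(3),
$$
p\le0.039+\omega_N(0.254-0.825\,b)\le0.039+\frac94\,b\,(0.254-0.825\,b)\le0.039+\frac94\cdot\frac{0.254^2}{3.3}<0.083<\frac1{12}.
$$
Let $J$ be the random even integer with $\Pr(J=j)=c_j\rho^j/g(\rho)$. Then $\Pr(J>0)=p$ and $\rho^iM_i=\mathbb E(J)_i$. Nondecreasing functions of one random variable are nonnegatively correlated. Applying this conditionally on $J>0$ gives
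$$
\rho^4\big(4M_1M_3+3M_2^2\big)\le p\;\mathbb E\big[4J\,(J)_3+3(J)_2^2\big].
$$
We have the identity
$$
4j\,(j)_3+3(j)_2^2-12(j)_4=j(j-1)(8-j)(5j-9).
$$
Its right side equals $0,12,528,1260$ at $j=0,2,4,6$, and is nonpositive for $j\ge8$. Hence
$$
\rho^4\big(4M_1M_3+3M_2^2\big)\le12p\,\rho^4M_4+1260\,p^2\le\rho^4M_4+8.75 .
$$
Now $\rho=s/2-b\ge4/5$ and $b+\frac12\le7/10$, so $\rho^4Q\ge6(8/7)^4>10$. Also, $12M_1^2M_2\ge6M_1^4$ by (7). It follows from (6) that $\rho^4\varphi''''\ge10-8.75>0$. $\square$

## 4 The minimax regrets

### 4.1 Minimax regret on the spectraplex

**Definition 5 (Spectral Shtarkov strategy).** In round $t$, take an eigendecomposition $S_{t-1}=\sum_i\sigma_iv_iv_i^*$ and predict
$$
W_t=\sum_{i=1}^n\frac{Z_{T-t}(\sigma+e_i)}{Z_{T-t+1}(\sigma)}\,v_iv_i^* .
$$

By (1), $W_t$ is a positive definite density matrix. By symmetry of $Z_N$, it does not depend on the choice of eigenbasis.

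**Theorem 3 (Free matrix lunch for the minimax regret).** For all $n\ge2$ and $T\ge1$,
$$
\mathcal R_T(\mathcal D_n)=\log C_{n,T},
$$
and the strategy of Definition 5 attains this value. The value is the same when outcomes are restricted to dyads. On a sequence of dyads $x_tx_t^*$, the regret of the strategy equals $\log C_{n,T}$ if and only if every $x_t$ is an eigenvector of $S_{t-1}$.

**Proof:** Let $V_t=\log Z_{T-t}(\lambda(S_t))$. By Lemma 3, the comparator's loss is
$$
-\operatorname{tr}\big(S_T\log(S_T/T)\big)=T\log T-V_T .
$$
Also, $V_0=\log C_{n,T}+T\log T$. For any play, the regret therefore equals
$$
\log C_{n,T}+\sum_{t=1}^T\big(\ell(W_t,X_t)+V_t-V_{t-1}\big). \tag{8}
$$

*Upper bound.* For the strategy of Definition 5, the $t$-th summand of (8) is
$$
\log Z_{T-t}\big(\lambda(S_{t-1}+X_t)\big)-\sum_i(v_i^*X_tv_i)\log Z_{T-t}(\sigma+e_i).
$$
Let $X_t=x_tx_t^*$. By Proposition 1 and Theorem 1 with $\eta=1$, the summand is nonpositive, and it vanishes exactly when $x_t$ is an eigenvector of $S_{t-1}$. By Lemma 1, the summand is convex in $X_t$. Every density matrix is a mixture of dyads, so the summand is nonpositive on all of $\mathcal D_n$.

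*Lower bound.* This is Shtarkov's argument, carried out in the basis $(v_i)$. For any prediction $W$, Jensen's inequality gives
$$
\sum_i\exp\big(v_i^*(\log W)v_i\big)\le\operatorname{tr}W=1 .
$$
By (1), some index $i$ therefore satisfies
$$
-v_i^*(\log W)v_i\ge\log Z_{T-t+1}(\sigma)-\log Z_{T-t}(\sigma+e_i).
$$
The outcome $X_t=v_iv_i^*$ makes the $t$-th summand of (8) nonnegative. $\square$

Both one-round bounds hold after every history. The strategy is thus optimal from every position, including positions reached through outcomes that do not commute.

**Remark 2 (Cost of a round).** The number $Z_N(\sigma)/N!$ is the coefficient of $z^N$ in
$$
\prod_{i=1}^n\ \sum_{k=0}^N(\sigma_i+k)^{\sigma_i+k}\,\frac{z^k}{k!}.
$$
With prefix and suffix products, all $n$ values $Z_N(\sigma+e_i)$ take $O(n)$ multiplications of polynomials truncated at degree $N$. A round costs one eigendecomposition and $O(n^3+nT^2)$ elementary operations.

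### 4.2 Minimax regret on the bicone

For $0\le x\le t$, let $f_t(x)=\log Z_{T-t}(x,t-x)$. By (1),
$$
e^{f_{t-1}(x)}=e^{f_t(x+1)}+e^{f_t(x)},\qquad0\le x\le t-1. \tag{9}
$$

**Theorem 4 (Minimax regret on the bicone).** For all $n\ge1$ and $T\ge1$, the game on $\mathcal E_n$ with loss $\hat\ell$ has
$$
\mathcal R_T(\mathcal E_n)=n\log C_{2,T}.
$$
This value is attained by the predictions $W_t=\exp\big(f_t(S_{t-1}+I)-f_{t-1}(S_{t-1})\big)$.

**Proof:** The spectrum of $S_t$ lies in $[0,t]$, so we may define $V_t=\operatorname{tr}f_t(S_t)$. The hat embeddings of $W$ and of $S_T/T$ both have trace $n$. By Lemma 3, the comparator's loss is therefore $nT\log T-V_T$. Also, $V_0=n\log C_{2,T}+nT\log T$. For any play, the regret equals
$$
n\log C_{2,T}+\sum_{t=1}^T\big(\hat\ell(W_t,X_t)+V_t-V_{t-1}\big). \tag{10}
$$

*Upper bound.* Write $S=S_{t-1}$. By (9), the stated prediction satisfies $I-W_t=\exp(f_t(S)-f_{t-1}(S))$, so $0\prec W_t\prec I$. The $t$-th summand of (10) is then
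$$
\operatorname{tr}f_t(S+X_t)-\operatorname{tr}\big(X_tf_t(S+I)\big)-\operatorname{tr}\big((I-X_t)f_t(S)\big).
$$
For $t=1$, we have $S=0$, and the summand is nonpositive because $f_1$ is convex on $[0,1]$. For $t\ge2$, we have $f_t(x)=\varphi_{T-t,\,t}(x-t/2)$. By Lemma 4 and Proposition 2, $f_t''$ is nonnegative and convex on $(0,t)$. Theorem 2 with $\eta=1$ shows that the summand is nonpositive.

*Lower bound.* Let $S=\sum_i\sigma_iv_iv_i^*$, and let $W$ be any prediction. For each $i$, Jensen's inequality gives
$$
\exp\big(v_i^*(\log W)v_i\big)+\exp\big(v_i^*(\log(I-W))v_i\big)\le1 .
$$
By (9), at least one of the following holds:
$$
-v_i^*(\log W)v_i\ge f_{t-1}(\sigma_i)-f_t(\sigma_i+1),\qquad
-v_i^*(\log(I-W))v_i\ge f_{t-1}(\sigma_i)-f_t(\sigma_i).
$$
Let $X_t$ be the sum of $v_iv_i^*$ over the indices for which the first holds. Then the $t$-th summand of (10) is nonnegative. $\square$

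| Domain | Loss | Property of the potential | Minimax regret |
|---|---|---|---|
| Spectraplex $\mathcal D_n$ | $\ell$ | product convexity | $\log C_{n,T}$ |
| Bicone $\mathcal E_n$ | $\hat\ell$ | convex second derivative | $n\log C_{2,T}$ |

*Table 1: The two minimax regrets. Both are exact for every dimension and horizon.*

## 5 Summary and discussion

We have determined the minimax regret of the matrix logarithmic loss on the spectraplex and on the matrix bicone. In both games it equals the minimax regret of the diagonal game. An optimal learner applies Shtarkov's formula to the eigenvalues of the sum of past outcomes, as if they were counts. On the spectraplex, this proves the conjecture of Koolen, Kotłowski and Warmuth.

Theorems 1 and 2 do not depend on the loss. For analyses based on a spectral potential, they turn Warmuth's question [14] into a one-variable convexity test. For dyads, the test is convexity in the product of two eigenvalues whose sum is fixed. The largest eigenvalue of a $2\times2$ matrix is strictly concave in that product, which explains Example 1. For effects and trace potentials, the test is convexity of the second derivative.

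The bicone is the set of two-outcome quantum measurements $(X,I-X)$. The same game can be played on measurements with $k\ge3$ outcomes. The $k$ accumulated matrices then need not commute with each other, and our potentials do not apply. We leave open whether that game has minimax regret $n\log C_{k,T}$.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal D_n,\ \mathcal E_n$ | Spectraplex, closed matrix bicone |
| $\hat X=X\oplus(I-X)$ | Hat embedding |
| $W_t,\ X_t,\ S_t$ | Prediction, outcome, sum of the first $t$ outcomes |
| $Z_N,\ C_{n,T}$ | Shtarkov sums (Definition 1) |
| $a,\ b,\ s,\ \rho$ | Two counts, their sum, half their difference |
| $\varphi$ | Two-letter potential on the line $a+b=s$ |
| $m,\ \mu,\ \varepsilon,\ h$ | Stirling ratio and related functions (Definition 3) |
| $g,\ \pi_k,\ \omega_k$ | Correction factor and its weights (Definition 4) |
| $x^{(k)},\ (j)_i$ | Rising and falling factorials |

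## Appendix B: Numerical constants

Lemma 5(3) uses three values of $\varepsilon$. With $\Gamma(0.7)=1.29805\ldots$, they are
$$
\varepsilon(0)=1-\frac1{\sqrt2}=0.2928\ldots,\qquad
\varepsilon(\tfrac15)=1-\frac{\Gamma(0.7)\,(5e)^{1/5}}{\sqrt{2\pi}}=0.1273\ldots,\qquad
\varepsilon(1)=1-\frac e{2\sqrt2}=0.0389\ldots
$$
They enter only Case 3 of Proposition 2. Theorem 3 does not depend on them.
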